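\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\BF}{\mathrm{BF}}
\newcommand{\ABF}{\mathrm{ABF}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\newtheorem{prop}{PROPOSITION}
\newtheorem{lemma}{LEMMA}
\newtheorem{note}{NOTE}
\newtheorem{defn}{DEFINITION}

\title{\bf A Computational Threshold for Bayes Factors in Multivariate Linear
Regression, under the Randomized Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For use in genetic association studies, Wen (2014) approximates the Bayes factor
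of a multivariate linear regression by plugging an estimate of the error
covariance into a closed formula. We ask how far any efficient method can improve
on this. We consider $n$ subjects, $p$ predictors and $r$ responses, with $n$ large
and $pr\le n^{1/4}$. The coefficients have a normal prior that does not depend on
the error covariance, which has Wen's limiting inverse Wishart prior. The answer is
governed by Wilks' statistic $\Lambda$. If $\Lambda\ge(\log\log n)^8/\log n$, a
randomized polynomial-time algorithm computes the Bayes factor with relative error
$1/n$, for every data set and every prior covariance. Once $\Lambda$ may be as small
as $1/\{\log n\,(\log\log n)^{C}\}$, for an absolute constant $C$, no such algorithm
can tell a Bayes factor of at most $1$ from one of at least $e^{n}$, unless the
randomized exponential time hypothesis fails. This lower bound holds for the
tissue-configuration priors of eQTL mapping. In terms of the likelihood ratio
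statistic, the worst-case threshold is $(1+o(1))\,n\log\log n$.
\end{abstract}

\section{Introduction}

Bayesian analyses of genetic association data compare a great many linear models,
and each comparison needs a Bayes factor. When the error covariance is known, the
Bayes factor has a closed form. When it is unknown, Wen (2014, Proposition 1)
substitutes a weighted average of its estimates under the alternative and the null
model, with weights $\alpha$ and $1-\alpha$. The resulting approximate Bayes factor
($\ABF$) extends those of Wakefield (2009) and Wen and Stephens (2014), and is stated
to have relative error $O(1/n)$. Two examples show why such accuracy is difficult to
obtain uniformly over data sets.

{\bf Motivating Example 1: A Single Strong eQTL.}
Take one SNP and one expression trait, with a ${\rm N}(0,1)$ prior on the effect.
Suppose that the centered genotypes and the residuals both have sum of squares $n$,
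and that the estimated effect is a constant $\hat\beta$. Up to terms of order
$\log n$,
\[
 \log\BF=\frac n2\log(1+\hat\beta^2),\qquad
 \log\ABF=\frac n2\cdot\frac{\hat\beta^2}{1+(1-\alpha)\hat\beta^2}.
\]
No fixed $\alpha$ makes these agree for all $\hat\beta$, so the error factor can be
exponential in $n$. Here the remedy is simple, because the exact Bayes factor is a
one-dimensional integral.

{\bf Motivating Example 2: Tissue-Specific Configurations.}
With several SNPs and several tissues, a candidate model specifies the tissues in
which each SNP is active (Flutre et al., 2013; Wen, 2014). Each tissue then has its
own regressors, and the errors are correlated across tissues. This is a system of
seemingly unrelated regressions. Its likelihood can have several modes, especially
when the model is wrong (Drton and Richardson, 2004; Drton, 2006), and most models
visited in a search are wrong. The integral is now high-dimensional, and it is not
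clear that a remedy exists.

Existing theory does not settle the matter. Error bounds for Laplace's method in
growing dimension (Barber et al., 2015; Katsevich and Katsevich, 2026) concern
integrands with one dominant, nondegenerate mode. The lower bounds of Bilodeau et
al.\ (2022) concern Laplace's method itself and leave room for other methods. The
closest computational results that we know treat different problems. Gillis and
Glineur (2011) prove that rank-one approximation of a matrix with missing entries is
NP-hard. Koehler et al.\ (2022) approximate partition functions of multimodal Ising
models in polynomial time when the number of large positive eigenvalues is bounded.

In this paper, we determine how strong the association in the data can be before
efficient approximation becomes impossible in the worst case. The setting is
$pr\le n^{1/4}$, with effect priors on the original scale. We measure association by
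the likelihood ratio statistic $-n\log\Lambda$ of the saturated model against the
null. Fix $c>0$. Up to $(1-c)\,n\log\log n$, relative error $1/n$ is attainable in
randomized polynomial time, whatever the number or the degeneracy of the modes. If
the statistic may reach $(1+c)\,n\log\log n$, then under the randomized exponential
time hypothesis even a factor $e^n$ is unattainable. The lower bound covers every
polynomial-time procedure, including data-dependent choices of $\alpha$, higher-order
expansions and Markov chain Monte Carlo.

\section{Multivariate Linear Regression (MVLR)}\label{sec.model}

\subsection{Model Description and Notation}

The $n\times r$ response matrix is modeled as
\[
 Y=X_cB_c+X_gB+\mathcal E ,
\]
where the rows of $\mathcal E$ are independent ${\rm N}(0,\Sigma)$. The $n\times q$
matrix $X_c$ of controlled variables has full column rank, and $B_c$ has a flat
prior. The $n\times p$ matrix $X_g$ is arbitrary. The alternative model takes
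${\rm vec}(B')\sim{\rm N}(0,W_g)$, where $W_g$ is positive semidefinite and does not
depend on $\Sigma$. The null model takes $B=0$. In both, $\Sigma^{-1}$ has prior
density proportional to $|\Sigma^{-1}|^{q/2}$, which is the limit $\nu\to0$,
$H\to0$ of the inverse Wishart prior in Wen (2014). We write $\BF(W_g)$ for the ratio
of the two marginal likelihoods.

Let $\tilde Y$ and $\tilde X$ be the residuals of $Y$ and $X_g$ after regression on
$X_c$, and let $\hat B$ be a least squares estimate. Put
\[
 S(B)=(\tilde Y-\tilde XB)'(\tilde Y-\tilde XB),\qquad \hat S=S(\hat B),\qquad
 \Lambda=|\hat S|/|S(0)|,\qquad N=n+r+1 .
\]
We assume that $\hat S$ is positive definite. The quantity $\Lambda\in(0,1]$ is
Wilks' statistic. It does not depend on the candidate model.

Inputs to algorithms are rational, and polynomial time refers to their bit length.
We write $\|\cdot\|$ for the Euclidean or Frobenius norm,
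$\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|_\op$ for the
operator norm. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$.

\subsection{Configuration Priors}

The lower bound needs only the priors of Wen (2014, section 6.2).

\begin{defn}
Fix rational $\phi>0$ and $\omega\ge0$. Given activity patterns
$\gamma_1,\dots,\gamma_p\in\{0,1\}^r$, the configuration prior has covariance
$W_g=\oplus_{i=1}^p\{\omega^2\gamma_i\gamma_i'+\phi^2\diag(\gamma_i)\}$.
\end{defn}

\section{Results on Bayes Factors}

\subsection{An Integral Representation}

For a real matrix $\Delta$, define
\[
 F(\Delta)=\log|I+\Delta'\Delta|=\sum_i f(\sigma_i(\Delta)),\qquad f(x)=\log(1+x^2).
\]
Let $\Delta(B)=(\tilde X'\tilde X)^{1/2}(B-\hat B)\hat S^{-1/2}$. Under the prior,
$\Delta(B)$ is normal with mean $\Delta_0=\Delta(0)$. Its support is an affine space
$\cA$ of dimension $d\le pr$. If $d=0$ the Bayes factor is $1$, so we assume
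$d\ge1$. Write the density on $\cA$ as $c_W\exp(-N\Psi/2)$, where $\Psi$ is a
positive definite quadratic form in $\Delta-\Delta_0$ and $c_W$ is explicit.

\begin{lemma}\label{lem.rep}
We have $F(\Delta_0)=\log(1/\Lambda)$ and
\begin{equation}\label{eq.rep}
 \BF(W_g)={\rm E}\left[\left(\frac{|S(0)|}{|S(B)|}\right)^{N/2}\right]
 =c_W\Lambda^{-N/2}\,\cI,\qquad \cI=\int_{\cA}e^{-NJ/2},\quad J=F+\Psi,
\end{equation}
where the expectation is over the prior of $B$.
\end{lemma}
\begin{proof}
This is a standard calculation; see Appendix A.
\end{proof}

The function $f$ is quadratic near zero and logarithmic at infinity. One large
singular value can therefore cost less than many small ones. Both of our results
come from this competition.

\subsection{A Lower Bound for All Efficient Approximations}

The randomized exponential time hypothesis (rETH) asserts that, for some $c>0$, no
bounded-error randomized algorithm decides 3SAT instances with $M$ clauses in time
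$O(2^{cM})$. The more usual version counts variables; the two are equivalent by
Impagliazzo et al.\ (2001).

\begin{prop}\label{prop.lower}
Fix $b>0$, $\phi>0$ and $\omega\ge0$. Given a data set with $pr\le n^{1/4}$ and a
configuration prior, consider the problem of distinguishing
\[
 \BF(W_g)\le1\qquad\text{from}\qquad \BF(W_g)\ge e^{bn}.
\]
\begin{enumerate}
\item There is an absolute constant $C$ such that, under rETH, no randomized
polynomial-time algorithm solves this problem on all inputs with
$\Lambda\ge1/\{\log n\,(\log\log n)^C\}$.
\item For each fixed $c>0$, the problem is NP-hard on inputs with
$\Lambda\ge n^{-c}$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix B.
\end{proof}

The construction encodes a formula with $m$ clauses. The null value $\Delta_0$ has
$3m$ small, equal singular values. A satisfying assignment gives a matrix that is
almost of rank one, with a singular value of order $\sqrt{m\log m}$, and this matrix
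fits better than the null. If the formula is far from satisfiable, nothing in the
model fits better than the null. All of this is arranged with
$1/\Lambda=O(m\log m)$.

\begin{note}\label{note.sim}
The data sets in the proof have an intercept as their only controlled variable and a
design of full rank. The hardness does not depend on specially chosen residuals. If
they are replaced by simulated normal errors, so that the data follow an MVLR model,
$\log\BF$ changes by only $O_P(n^{3/4})$ (Appendix B.3).
\end{note}

\subsection{A Matching Upper Bound}

\begin{prop}\label{prop.upper}
Fix $b>0$. There is a randomized algorithm with the following property. Let $n$ be
sufficiently large, $pr\le n^{1/4}$ and $\Lambda\ge1/\log n$. For every such data set
and every positive semidefinite $W_g$, the algorithm returns, with probability at
least $1-1/n$, a number in the interval $(1\pm n^{-b})\,\BF(W_g)$. Its running time
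is a polynomial in the input length times
\[
 \exp\{O(\Lambda^{-1}(\log\log n)^8)\}.
\]
In particular, the time is polynomial when $\Lambda\ge(\log\log n)^8/\log n$.
\end{prop}
\begin{proof}
See Appendices C--E. Section \ref{sec.alg} gives an outline.
\end{proof}

The two propositions place the threshold for $1/\Lambda$ at $\log n$, up to powers of
$\log\log n$. For the statistic $-n\log\Lambda$, this is
$n\{\log\log n+O(\log\log\log n)\}$. They also show that, under rETH, the factor
$\Lambda^{-1}$ in the exponent cannot be replaced by $\Lambda^{-1+c}$ for any $c>0$.

\begin{note}
Proposition \ref{prop.upper} extends to Wen's systems of $s$ simultaneous
multivariate regressions, provided that all subgroups have the same size $n$ and
$prs\le n^{1/4}$. Take $\Delta=\oplus_i\Delta_i$ and $\Lambda=\prod_i\Lambda_i$. Then
$\BF(W_g)=c_W\Lambda^{-N/2}\cI$ and $F(\Delta_0)=\log(1/\Lambda)$ still hold, and the
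proof uses nothing else about the model.
\end{note}

\section{The Importance Sampling Algorithm}\label{sec.alg}

Throughout this section and Appendices C--E, the conditions of Proposition
\ref{prop.upper} hold, and
\begin{equation}\label{eq.par}
 L=\frac3\Lambda,\quad \ell=\log(3\log n),\quad a=e^{-\ell},\quad
 \delta=\ell^{-3},\quad \rho=\frac{a^8}4,\quad \eps=\frac{\rho^2}{80L}.
\end{equation}
Thus $3\le L\le e^\ell$. We pad matrices with zeros to make them square, which does
not change $F$. Let $J_*=\min_\cA J$ and
$\cA_\eps=\{\Delta\in\cA:J(\Delta)\le J_*+\eps\}$. This set carries almost all of
the integral $\cI$.

The main step is to cover $\cA_\eps$ by a number of balls that does not depend on $p$
or $r$. Write
\[
 \cD(\Delta,Z)=F(\Delta)-F(Z)-\langle\nabla F(Z),\Delta-Z\rangle ,
\]
and let $E_{[k]}$ denote the leading $k\times k$ block of a matrix $E$. The next
lemma says that $F$ lies above its tangent plane at $Z$, unless $\Delta-Z$ has a
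visible component among the leading singular vectors of $Z$.

\begin{lemma}\label{lem.key}
Let $F(\Delta)\le\log L$ and $Z=\diag(z_1,z_2,\dots)$ with
$z_1\ge z_2\ge\dots\ge0$. Put $E=\Delta-Z$ and $\theta=\|E\|/\sqrt L$, and suppose
that $\theta\le1$. If
\begin{equation}\label{eq.hyp}
 \|E_{[k]}\|_\op\le\delta\theta\sqrt k\qquad\text{for all }k,
\end{equation}
then $\cD(\Delta,Z)\ge\theta^2/40$.
\end{lemma}

The factor $\sqrt k$ is what produces the first power of $1/\Lambda$. If
(\ref{eq.hyp}) fails at $k$, a useful direction can be described with $O(k)$ bits,
and moving along it removes a fraction of order $\delta^2k/L$ of the squared distance
to $\Delta$. The progress per bit is thus the same for every $k$.

\begin{lemma}\label{lem.list}
In polynomial time multiplied by $\exp\{O(L\ell^8)\}$, one can compute a list
$\cC\subset\cA$ of at most $\exp\{O(L\ell^8)\}$ centers, each with $F\le\log L$, such
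that every point of $\cA_\eps$ is within distance $\rho$ of a center.
\end{lemma}
\begin{proof}[Proofs of Lemmas \ref{lem.key} and \ref{lem.list}]
See Appendix C.
\end{proof}

Near a center, $F$ is strongly convex except in $m=O(L\ell^2)$ directions. We attach
an auxiliary normal variable $x\in\R^m$ to these directions. One draw of the sampler
then has three steps:
\begin{enumerate}
\item choose a center uniformly from the list;
\item draw $x$ using a polynomial approximation to its log marginal density;
\item draw $\Delta$ from the Laplace approximation to its conditional distribution.
\end{enumerate}
A grid in step 2 would cost $n^{O(m)}$. Moment recurrences reduce this to
$n^{O(1)}(\log n)^{O(m)}$.

Several ingredients are borrowed. The search behind Lemma \ref{lem.list} combines
proximal steps (Rockafellar, 1976) with a squared-distance argument of the kind used
by Frieze and Kannan (1999). The auxiliary variable is the Hubbard--Stratonovich
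transform, which Koehler et al.\ (2022) apply to a few troublesome directions in the
same way. The marginal approximation is that of Tierney and Kadane (1986). The
recurrences are a form of the holonomic gradient method (Nakayama et al., 2011;
Hayakawa and Takemura, 2014). Overlapping balls are handled as in Karp et al.\ (1989).

\section{Discussion}

The cost of Bayesian model selection is usually attributed to the number of models.
Proposition \ref{prop.lower} shows that a single comparison with the null can already
be intractable. In part 1, the numbers of SNPs and tissues are only
$(\log n)^{1+o(1)}$, so the difficulty is not a shortage of observations. It comes
from the unknown error covariance, since with $\Sigma$ known the same comparison has
a closed form.

The results have limits. They are asymptotic and concern the worst case. The
algorithm serves to locate the threshold, and its constants are far too large for
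routine use. The lower bound uses real-valued predictors rather than genotype counts.
It concerns one prescribed, misspecified configuration, and it does not show that
finding the best configuration is hard. We have not treated Wen's scale-invariant
priors, in which $W_g$ depends on $\Sigma$, or subgroups of unequal size. The exact
power of $\log\log n$ at the threshold remains open.

\appendix

\section{Bayes Factor Derivation and Properties of $F$}

Integrating out $B_c$ and multiplying by the prior of $\Sigma^{-1}$ leaves a constant
times $|\Sigma^{-1}|^{n/2}\exp\{-\tr(\Sigma^{-1}S(B))/2\}$. By the Wishart integral,
integration over $\Sigma^{-1}$ gives a constant times $|S(B)|^{-N/2}$. The constants
are the same under both models. Finally,
$S(B)=\hat S+(B-\hat B)'\tilde X'\tilde X(B-\hat B)$, so
$|S(B)|=|\hat S|e^{F(\Delta(B))}$. This proves Lemma \ref{lem.rep}.

The function $F$ is invariant under transposition and under orthogonal changes of
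basis on either side. We use three further facts.

{\bf (F1)} We have $1+\|\Delta\|^2\le e^{F(\Delta)}$. Deleting rows or columns does
not increase $F$, and lowers it by at most the sum of squares of the deleted entries.
This follows from $0\le\log|M+CC'|-\log|M|\le\|C\|^2$ for $M\succeq I$.

{\bf (F2)} The gradient is $\nabla F(Z)=2Z(I+Z'Z)^{-1}$. At $Z=\diag(z_i)$ with
$z_i\ge0$, a second differentiation gives
\[
 \nabla^2F(Z)[E,E]=2\sum_{i,j}\frac{E_{ij}^2-z_iz_jE_{ij}E_{ji}}{(1+z_i^2)(1+z_j^2)} .
\]
The Hessian therefore splits over the pairs $\{(i,j),(j,i)\}$, with eigenvalues of
the form $2(1\pm z_iz_j)/\{(1+z_i^2)(1+z_j^2)\}$. The denominator is at least
$(1+z_iz_j)^2$, so these lie in $[-1/4,2]$. They exceed $1/2$ if $\|Z\|_\op\le1/2$.
Hence $\cD(\Delta,Z)\ge-\|\Delta-Z\|^2/8$ always, and
$\cD(\Delta,Z)\ge\|\Delta-Z\|^2/4$ if both matrices have operator norm at most $1/2$.

{\bf (F3)} For real $Z$, the map $E\mapsto F(Z+E)$ extends holomorphically to complex
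$E$ with $\|E\|<1/4$. For $\|E\|\le1/8$, its third derivative is bounded by an
absolute constant. To see this, put $K=(I+Z'Z)^{-1/2}$ and $A=K(Z'E+E'Z+E'E)K$, with
unconjugated transposes. Then $\|A\|\le9/16$, and
\[
 \cD(Z+E,Z)=\tr(KE'EK)+\sum_{j\ge2}(-1)^{j-1}\tr(A^j)/j .
\]
This is bounded by an absolute constant, and Cauchy's estimates apply.

\section{Proof of the Lower Bound}

We use the quasi-linear PCP theorem (Dinur, 2007, building on Ben-Sasson and Sudan,
2008) in the following form. There are constants $\eps_0,c_1>0$ and a polynomial-time
map from 3CNF formulas with $M$ clauses, $M$ large, to 3CNF formulas with $m$ clauses,
$M\le m\le M(\log M)^{c_1}$. Satisfiable formulas go to satisfiable formulas.
Unsatisfiable formulas go to \emph{far} formulas, in which every assignment violates
at least $\eps_0m$ clauses. In this appendix, limits are as $m\to\infty$.

\subsection{An Affine Space of Matrices}

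Repeating literals if necessary, give each clause exactly three occurrences of
literals, and number the occurrences $1,\dots,k$, where $k=3m$. As in the classical
reduction to the clique problem (Karp, 1972), two occurrences \emph{conflict} if they
lie in different clauses and one negates the other.

Put $g=2b+1$. Choose a rational $\tau>0$ with $O(\log k)$ bits such that
\[
 \lambda:=k\tau^2=\log k+\log\log k+g+o(1),
\]
and put $t=k\tau$ and $K=kf(\tau)$. Since $t^2=k\lambda$,
\begin{equation}\label{eq.K}
 K=\lambda+o(1),\qquad f(t)=K-g+o(1).
\end{equation}
Let $\mathcal M$ be the affine space of $k\times k$ matrices $\Delta$ in which the
$3\times3$ diagonal block of each clause has trace $3\tau$, and $\Delta_{ij}=0$
whenever $i$ and $j$ conflict. It contains $\tau I_k$, and $F(\tau I_k)=K$.

\begin{lemma}\label{lem.gap}
If the formula is satisfiable, $\mathcal M$ contains a matrix $\Delta^\star$ with
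entries in $\{0,3\tau\}$ and $F(\Delta^\star)=f(t)$. If the formula is far and $m$ is
large, then $F\ge K$ on $\mathcal M$.
\end{lemma}
\begin{proof}
Given a satisfying assignment, pick one true occurrence in each clause, and let $v$
be the indicator vector of these occurrences. Then $\Delta^\star=3\tau vv'$ belongs
to $\mathcal M$, and its only nonzero singular value is $3\tau m=t$.

Now let the formula be far. We first check that
\begin{equation}\label{eq.tan}
 f(\sigma)\ge f(\tau)+f'(\tau)(\sigma-\tau)\qquad(0\le\sigma\le t/4).
\end{equation}
This holds on $[0,1]$, where $f$ is convex. The case $\sigma=0$ shows that the right
side is at most $f'(\tau)\sigma\le2\tau\sigma$. At $\sigma=t/4$ it is thus at most
$\lambda/2$, while $f(t/4)\ge f(t)-\log16\ge\lambda/2$ by (\ref{eq.K}). Concavity of
$f$ on $[1,t/4]$ gives the remaining values.

Suppose that $\Delta\in\mathcal M$ has $F(\Delta)<K$. Its singular values satisfy
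$\sum_i\sigma_i\ge\tr\Delta=k\tau$. If $\sigma_1\le t/4$, summing (\ref{eq.tan})
gives $F(\Delta)\ge K$. So $\sigma_1>t/4$, and
$\sum_{i\ge2}f(\sigma_i)\le K-f(t)+\log16\le g+3$. By (F1), the best rank-one
approximation $uv'$ of $\Delta$ satisfies
\begin{equation}\label{eq.near}
 \|\Delta-uv'\|^2\le e^{g+3}.
\end{equation}

In each clause, select an occurrence $i$ with $u_iv_i\ge\tau/2$ if there is one, and
otherwise call the clause bad. The three diagonal entries of $\Delta-uv'$ in a bad
clause sum to more than $3\tau/2$. They contribute at least $3\tau^2/4$ to the left
side of (\ref{eq.near}). A conflicting pair $\{i,j\}$ of selected occurrences
contributes
\[
 (u_iv_j)^2+(u_jv_i)^2\ge2(u_iv_i)(u_jv_j)\ge\tau^2/2 .
\]
These contributions come from distinct entries. After one member of each such pair is
discarded, the remaining selected literals can all be made true. The bad clauses and
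the conflicting selected pairs therefore number at least $\eps_0m$ in total. Hence
$\|\Delta-uv'\|^2\ge\eps_0m\tau^2/2=\eps_0\lambda/6\to\infty$, contradicting
(\ref{eq.near}).
\end{proof}

\subsection{Realization by a Configuration Prior}

A configuration can only set coefficients to zero, so the trace constraints must be
expressed through the data. Define $k\times2m$ matrices $C_+$ and $C_-$ as follows.
A clause with occurrences $i,i',i''$ contributes the columns $e_i\pm e_{i'}$ and
$e_i\pm e_{i''}$ to $C_\pm$, where the $e_i$ are the standard basis vectors. Put
$p=r=5m$, $\eta=1/\lceil\log_2k\rceil$, and
\[
 R_\pm=\begin{pmatrix}I_k&C_\pm\\0&\eta I_{2m}\end{pmatrix},\qquad
 \Theta_0=\begin{pmatrix}\tau I_k&0\\0&0\end{pmatrix},\qquad
 \Theta(B)=\Theta_0+R_+BR_-' .
\]
Declare $B_{ij}$ active if $i,j\le k$ are distinct and do not conflict, or if
$i=j>k$. This defines $\gamma_1,\dots,\gamma_p$.

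In the leading $k\times k$ block of $\Theta(B)$, an active coefficient of the first
kind multiplies $e_ie_j'$. One of the second kind multiplies a matrix such as
$(e_i+e_{i'})(e_i-e_{i'})'$, which lies in one clause block and has diagonal
$e_i-e_{i'}$. Together these matrices span the directions of $\mathcal M$. So the
leading block ranges over exactly $\mathcal M$ as $B$ ranges over the prior support.

Let $n\ge p^8$ be a power of two. Let $H_1$ and $H_2$ be $n\times p$ matrices formed
from disjoint sets of nonconstant columns of the Sylvester--Hadamard matrix. Take
\[
 X_c=\mathbf 1,\qquad X_g=H_1R_+,\qquad Y=(H_2-H_1\Theta_0)(R_-')^{-1}.
\]
Then $(Y-X_gB)R_-'=H_2-H_1\Theta(B)$, and so
$R_-S(B)R_-'=n\{I+\Theta(B)'\Theta(B)\}$. The unrestricted least squares estimate has
$\Theta=0$. By (\ref{eq.rep}) and (\ref{eq.K}),
\begin{equation}\label{eq.hard}
 1/\Lambda=e^K=O(m\log m),\qquad
 \BF(W_g)={\rm E}\exp\left[\tfrac N2\{K-F(\Theta(B))\}\right].
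\end{equation}

If the formula is far, Lemma \ref{lem.gap} and (F1) give $F(\Theta(B))\ge K$ on the
prior support. Hence $\BF(W_g)\le1$.

If the formula is satisfiable, let $B^\star$ in the prior support have leading block
$\Delta^\star$ in $\Theta(B^\star)$. Solving first for the diagonal, clause by clause,
shows that all entries of $B^\star$ are $O(\tau)$. Only the $2m$ coefficients of the
second kind affect the other blocks of $\Theta(B^\star)$, whose total sum of squares
is $O(\eta^2m\tau^2)=o(1)$. By (F1), $F(\Theta(B^\star))\le K-g+o(1)$.

We have $\|\nabla F\|\le\sqrt p$ and $\|R_\pm\|_\op\le3$. The same bound on $F$
therefore holds whenever each active coefficient is within $p^{-2}$ of its value in
$B^\star$. There are at most $p^2$ active coefficients, and their prior covariance has
eigenvalues in $[\phi^2,\phi^2+p\omega^2]$. This event thus has prior probability at
least $\exp\{-O(p^2\log p)\}=e^{-o(n)}$. So
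$\log\BF(W_g)\ge N\{g-o(1)\}/2-o(n)\ge bn$.

For part 1 of Proposition \ref{prop.lower}, take $n=2^{\lceil M/\log M\rceil}$. By
(\ref{eq.hard}), $1/\Lambda\le\log n\,(\log\log n)^{c_1+3}$ for large $M$. The input
can be written down in time $n^{O(1)}$. A polynomial-time algorithm would decide the
original formula in time $n^{O(1)}=2^{o(M)}$, contrary to rETH. For part 2, take the
least power of two above $p^{\max(8,\,2/c)}$. Then $\Lambda\ge n^{-c}$ for large $M$,
and the reduction takes polynomial time. \qed

\subsection{Simulated Errors}

To verify Note \ref{note.sim}, replace $H_2$ by independent standard normal entries.
The centered Gram matrix of $(H_1,H_2)$, divided by $n$, differs from $I$ by
$O_P(p/\sqrt n)$ in Frobenius norm. Simultaneously for all $B$, the new $S(B)$ then
lies between $1\pm O_P(p/\sqrt n)$ times the old one in the positive semidefinite
order. So $\log|S(B)|$ changes uniformly by $O_P(p^2/\sqrt n)=O_P(n^{-1/4})$. By
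(\ref{eq.rep}), $\log\BF$ changes by $O_P(n^{3/4})$, while $\log\Lambda$ changes by
$o_P(1)$.

\section{Locating the Posterior Mass}

From here on, $n$ is large and the constants in $O(\cdot)$ are absolute. Since
$\Psi\ge0$ and $J_*\le J(\Delta_0)=\log(1/\Lambda)$, every $\Delta\in\cA_\eps$
satisfies $F(\Delta)\le\log(L/2)$, and hence $\|\Delta\|^2\le L/2$.

\subsection{Concentration on $\cA_\eps$}

Let $\Delta_*$ minimize $J$. On the directions of $\cA$, define a Euclidean norm by
$|E|_*^2=\|E\|^2+\Psi(\Delta_0+E)$. In this paragraph we measure volume in that norm,
which does not affect ratios of integrals. By (F2), $J(\Delta_*+E)\le J_*+|E|_*^2$,
so the whole integral is at least $e^{-NJ_*/2}(2\pi/N)^{d/2}$. If $J(\Delta)\le u$,
then (F1) gives $|\Delta-\Delta_*|_*^2\le4e^u+4u\le8e^u$. The set $\{J\le u\}$ thus
has volume at most $(32e^u)^{d/2}$. Summing over the shells
$j<J-J_*-\eps\le j+1$ gives
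\begin{equation}\label{eq.conc}
 \frac1\cI\int_{\cA\setminus\cA_\eps}e^{-NJ/2}
 \le\sum_{j\ge0}\left(\frac{32Le^{j+1}N}{2\pi}\right)^{d/2}e^{-N(\eps+j)/2}
 \le e^{-\sqrt n},
\end{equation}
because $d\le n^{1/4}$ and $1/\eps=(\log n)^{O(1)}$. This holds uniformly in $W_g$.

\subsection{Proof of Lemma \ref{lem.key}}

Put $k_0=\lceil\ell^2\rceil$ and $k_1=\lceil L/\delta^2\rceil$, so that
$\log k_1=O(\ell)$. Padding with more zeros if necessary, assume that the matrices
have more than $k_0$ rows. Partition them after row and column $k_0$, and write
$Z=Z_1\oplus Z_2$. By (\ref{eq.hyp}) and $\|E\|=\theta\sqrt L$,
\begin{equation}\label{eq.blocks}
 \|E_{[k]}\|_\op\le h_k:=\delta\theta\sqrt{\min(k,k_1)},\qquad
 \|E_{11}\|\le\delta\theta k_0=O(\theta/\ell).
\end{equation}
Since $F(\Delta)\le\ell$, we have $\sigma_{k_0+1}(\Delta)^2\le e^{\ell/k_0}-1$.
Weyl's inequality for the leading block of size $k_0+1$ gives
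\[
 \eta:=z_{k_0+1}\le\sigma_{k_0+1}(\Delta)+h_{k_0+1}=O(\ell^{-1/2}).
\]

\emph{Step 1: removing the leading block.}
Let $A=\Delta_{11}$, $P=(I+AA')^{-1/2}$, $Q=(I+A'A)^{-1/2}$ and $\Omega=A'P=QA'$.
Then $\|\Omega\|_\op\le1$. Define $T$ by
\[
 T_{11}=0,\qquad T_{12}=P\Delta_{12},\qquad T_{21}=\Delta_{21}Q,\qquad
 T_{22}=\Delta_{22}-T_{21}\Omega\Delta_{12}.
\]
We claim that
\begin{equation}\label{eq.pivot}
 F(\Delta)=F(A)+F(T).
\end{equation}
Indeed, $e^{F(\Delta)}$ is the determinant of
$\left(\begin{smallmatrix}I&\Delta\\-\Delta'&I\end{smallmatrix}\right)$. The
principal submatrix $\left(\begin{smallmatrix}I&A\\-A'&I\end{smallmatrix}\right)$ has
determinant $e^{F(A)}$ and inverse
$\left(\begin{smallmatrix}P^2&-AQ^2\\A'P^2&Q^2\end{smallmatrix}\right)$. Its Schur
complement is
\[
 \begin{pmatrix}I+T_{21}T_{21}'&T_{22}\\-T_{22}'&I+T_{12}'T_{12}\end{pmatrix}.
\]
The same calculation with $T$ in place of $\Delta$ shows that this matrix has
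determinant $e^{F(T)}$.

\emph{Step 2: separating the large singular values.}
Split the singular value decomposition of $T$ as $T=U+V$, where $U$ has the singular
values above $1/2$ and $V$ has the rest. Then $F(U)+F(V)=F(T)\le\ell$. Put
\[
 s^2=F(U)+\|V-(0\oplus Z_2)\|^2,\qquad \nu=\operatorname{rank}U .
\]
Since $f(1/2)>1/5$ and $f(x)\ge x^2/2$ on $[0,1]$,
\begin{equation}\label{eq.rank}
 \nu\le5\min(\ell,s^2),\qquad \|V\|^2\le2\ell .
\end{equation}
Let $G=\nabla F(Z_2)/2$. It is diagonal, with nonincreasing entries
$g_j=z_j/(1+z_j^2)\le\eta$ for $j>k_0$. We set $g_j=0$ beyond the last index. Apply
(F2) to the pairs $(A,Z_1)$ and $(V,0\oplus Z_2)$. With (\ref{eq.pivot}), this gives
\begin{equation}\label{eq.main}
 \cD(\Delta,Z)\ge\frac{s^2}4-\frac{\|E_{11}\|^2}8
 -2\langle G,\Delta_{22}-V_{22}\rangle .
\end{equation}

\emph{Step 3: $\theta\le3s$.}
This is clear if $s\ge1/3$. Otherwise $\nu=0$ by (\ref{eq.rank}), so $T=V$. By (F1),
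the matrices $A$, $P^{-1}$ and $Q^{-1}$ have operator norm at most $\sqrt L$. Now
\[
 E_{12}=P^{-1}T_{12},\qquad E_{21}=T_{21}Q^{-1},\qquad
 E_{22}=(T_{22}-Z_2)+T_{21}A'T_{12}.
\]
Hence $\theta\sqrt L\le\|E_{11}\|+\sqrt L\,(s+s^2)$, and (\ref{eq.blocks}) gives the
claim.

\emph{Step 4: the last term of (\ref{eq.main}).}
Put $\zeta^2=k_0\eta^2+\|Z_2\|^2$. Then $g_j\le\zeta/\sqrt j$ for $j>k_0$. Since
$\|Z_2\|\le\|V\|+s$, we have $\zeta=O(\sqrt\ell+s)$. Write
\[
 \Delta_{22}-V_{22}=M_0+M_1,\qquad M_0=U_{22}+U_{21}\Omega\Delta_{12},\qquad
 M_1=V_{21}\Omega\Delta_{12}.
\]

The matrix $\Delta_{12}=E_{12}$ has $k_0$ rows. Its columns with indices in $(k_0,k]$
therefore have total sum of squares at most $k_0\delta^2\theta^2k$. Summation by
parts gives
\[
 \|\Delta_{12}G\|^2\le k_0\delta^2\theta^2\sum_{k>k_0}k\,(g_k^2-g_{k+1}^2)
 \le k_0\delta^2\theta^2\zeta^2 .
\]
Also $\|V_{21}\|\le\min(s,\sqrt{2\ell})$, so $\|V_{21}\|\zeta=O(s\sqrt\ell)$. By
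Step 3,
\[
 |\langle G,M_1\rangle|\le\|V_{21}\|\,\|\Delta_{12}G\|=O(\ell^{-3/2})\,s^2 .
\]

The matrix $M_0$ is the product of $(U_{21},U_{22})$ with another matrix, so its rank
is at most $\nu$. It also equals $(E_{22}-M_1)-(V_{22}-Z_2)$. Restrict to the
principal block with indices in $(k_0,k]$. There the first bracket has operator norm
at most $2h_k$, and the second has Frobenius norm at most $s$. The trace of a matrix
equals its inner product with the orthogonal projection onto its range. The trace of
this block of $M_0$ is thus at most $2\nu h_k+\sqrt\nu\,s$ in absolute value. Summing
by parts twice, and using $g_k\le\zeta/\sqrt k$ and
$\sqrt k-\sqrt{k-1}\le1/\sqrt k$, we get
\[
 |\langle G,M_0\rangle|\le\sum_{k>k_0}(g_k-g_{k+1})(2\nu h_k+\sqrt\nu\,s)
 \le2\nu\delta\theta\zeta(1+\log k_1)+\eta\sqrt\nu\,s .
\]
By (\ref{eq.rank}), $\nu\zeta=O(s^2\sqrt\ell)$ and $\sqrt\nu=O(s)$. The right side is
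therefore $O(\ell^{-1/2})\,s^2$.

Substituting in (\ref{eq.main}) gives
$\cD(\Delta,Z)\ge\{1/4-O(\ell^{-1/2})\}s^2\ge\theta^2/40$. \qed

\subsection{Proof of Lemma \ref{lem.list}}

Put $\mu=L/\delta^2$. For each $k\le\mu$, fix a $1/4$-net of the unit sphere in
$\R^k$ with $e^{O(k)}$ points, for example by normalizing lattice points. Consider
sequences of rounds that start at $Z=0$. Each round first computes
\[
 Z^+=\arg\min_{X\in\cA}\{J(X)+\mu\|X-Z\|^2\}.
\]
This problem is strongly convex by (F2). Repeatedly linearizing $F$ and minimizing
the resulting quadratic solves it, with contraction ratio at most $1/\mu$.

A \emph{plain} round then replaces $Z$ by $Z^+$. A \emph{guessing} round of order
$k\le\mu$ replaces $Z$ by $Z^++\beta uv'$. Here $u$ and $v$ are net points in the
spans of the first $k$ left and right singular vectors of $Z^+$, and $\beta$ is a
power of two in $[\rho/(4\sqrt\mu),\sqrt L]$.

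Fix $\Delta\in\cA_\eps$. We construct a short sequence that reaches a point $Z^+$
within $\rho$ of $\Delta$. Write $R=\|\Delta-Z\|^2$ and $R^+=\|\Delta-Z^+\|^2$.
Initially $R\le L/2$, and each round will decrease $R$. Expand the quadratic
$\Psi+\mu\|\cdot-Z\|^2$ about $Z^+$, where its gradient along $\cA$ is that of $-F$.
This gives
\begin{equation}\label{eq.prox}
 \cD(\Delta,Z^+)+\mu R^+\le J(\Delta)-J(Z^+)+\mu R\le\eps+\mu R .
\end{equation}
Stop if $R^+\le\rho^2$. Otherwise $\eps\le R^+/(80L)$, and (F2) and (\ref{eq.prox})
give
\begin{equation}\label{eq.grow}
 R^+\le\frac R{1-1/(7\mu)}\le L .
\end{equation}
Express $E=\Delta-Z^+$ in the singular bases of $Z^+$. There are two cases.

If (\ref{eq.hyp}) holds, take a plain round. Lemma \ref{lem.key} gives
$\cD(\Delta,Z^+)\ge R^+/(40L)$. By (\ref{eq.prox}), $R$ is divided by at least
$1+1/(80L\mu)$.

If (\ref{eq.hyp}) fails at $k$, then $\|E_{[k]}\|_\op^2>kR^+/\mu$, and in particular
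$k<\mu$. Some pair of net points has $u'Ev\ge\|E_{[k]}\|_\op/2$. Take a guessing
round with this pair and with $u'Ev/2<\beta\le u'Ev$. By (\ref{eq.grow}), the new
squared distance is at most
\[
 R^+-\frac34(u'Ev)^2\le R^+\left(1-\frac{3k}{16\mu}\right)
 \le R\left(1-\frac k{25\mu}\right).
\]

By (\ref{eq.grow}), the sequence stops once $R\le\rho^2/2$, and
$\log(L/\rho^2)=O(\ell)$. So it has $O(L\mu\ell)=e^{O(\ell)}$ rounds, and the orders
of its guessing rounds sum to $O(\mu\ell)$. For a guessing round, there are
$e^{O(\ell)}$ choices of its position, its order $k$ and $\beta$, and then $e^{O(k)}$
choices of $u$ and $v$. The number of sequences within these limits is
$\exp\{O(\mu\ell^2)\}=\exp\{O(L\ell^8)\}$.

Run all of them, which requires no knowledge of $\Delta$ or $J_*$. List every point
$Z^+$ encountered that has $F(Z^+)\le\log L$. A point within $\rho$ of
$\Delta\in\cA_\eps$ passes this test, since by (F2) its value of $F$ is at most
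$\log(L/2)+2\rho\sqrt L+\rho^2$. \qed

\section{Sampling from the Exponential of a Polynomial}

\begin{lemma}\label{lem.poly}
Let $m\le n$ and $D_0=\lceil\log_2n\rceil$. Let $Q$ be a real polynomial in $m$
variables, of degree at most $D_0$, with $|Q(\xi)|\le n$ for all complex $\xi$ with
$\|\xi\|_\infty\le2$. In $n^{O(1)}(\log n)^{O(m)}$ operations, one can sample from and
evaluate a density $\psi$ on $[-1/2,1/2]^m$ such that, on this cube,
\[
 \psi(\xi)\ge e^{-O(m)}\,e^{-Q(\xi)}\Big/\int_{[-1,1]^m}e^{-Q}.
\]
\end{lemma}
\begin{proof}
Put $D=4D_0$ and $V_j=\sum_{i>j}(2\xi_i)^D$. For fixed
$\xi_1,\dots,\xi_j\in[-1,1]$, let $I_j$ be the integral of $e^{-Q-V_j}$ over the
remaining variables in $[-1,1]^{m-j}$. Restricting to $[-1/2,1/2]^{m-j}$ shows that
$I_j\ge e^{-2n}$. We first compute $I_j$ within a factor $2$.

The maximum principle on complex lines through the origin gives
$|Q(\xi)|\le n\max(1,\|\xi\|_\infty)^{D_0}$. Outside $[-1,1]^{m-j}$ we have
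$V_j\ge n^4\|\xi\|_\infty^{D}$. Hence $|Q|\le n+V_j/6$ on all of $\R^{m-j}$. Also
$\int e^{-V_j/4}\le2^m$. Extending $I_j$ to $\R^{m-j}$ therefore adds at most
$2^me^{n-n^4/2}=o(I_j)$.

For a polynomial $h$ in the remaining variables, define
\[
 \mathcal L_k[h]=\int_{\R^{m-j}}h\,\frac{(-Q)^k}{k!}\,e^{-V_j}.
\]
Truncating the series for $e^{-Q}$ after $10n$ terms has error at most
$2^{-10n}e^{3|Q|}$. So $\sum_{k<10n}\mathcal L_k[1]$ differs from the extended
integral by at most $2^{m-10n}e^{3n}=o(I_j)$.

We tabulate $\mathcal L_k$ on all monomials of degree at most $(m+1)D$, in order of
increasing $k$ and then increasing degree. There are at most
$\binom{m+(m+1)D}{m}=(\log n)^{O(m)}$ such monomials. For $k=0$, the entries are
products of one-dimensional gamma integrals. For $k\ge1$, the definition and
integration by parts give, respectively,
\[
 k\,\mathcal L_k[h]=-\mathcal L_{k-1}[hQ],\qquad
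 D2^D\mathcal L_k[\xi_i^{D-1}h]
 =\mathcal L_k[\partial_ih]-\mathcal L_{k-1}[h\,\partial_iQ].
\]
Use the first identity for a monomial whose exponents are all at most $D-2$. The
degree on the right is then at most $(m+1)D$. Use the second for any other monomial.
The degrees on the right are then smaller than on the left. This fills the table in
the stated number of operations.

To sample, divide $[-1/2,1/2]$ into $n$ equal intervals. Given
$\xi_1,\dots,\xi_{j-1}$, choose an interval with probability proportional to the
computed value of $I_j$ at its midpoint, and draw $\xi_j$ uniformly from it. Cauchy's
estimate gives $|\partial_jQ|\le n$ on $[-1,1]^m$, so $\log I_j$ varies by at most $1$
on each interval. The conditional density of $\xi_j$ is thus at least a constant times
\[
 I_j\Big/\int_{-1/2}^{1/2}I_j\,d\xi_j\ \ge\ \frac{I_j}{e\,I_{j-1}} .
\]
The product over $j$ telescopes. Finally, $I_m=e^{-Q}$ and
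$I_0\le\int_{[-1,1]^m}e^{-Q}$.
\end{proof}

\section{Proof of the Upper Bound}

\subsection{An Auxiliary Variable at Each Center}

Fix $Z\in\cC$ and work in its singular bases. Let $\Pi$ extract the $m$ entries
$(i,j)$ of a matrix for which $z_iz_j>1/2$. In such a pair, one singular value
exceeds $1/\sqrt2$ and the other exceeds $1/(2\sqrt L)$. Since $F(Z)\le\ell$, there
are $O(\ell)$ singular values of the first kind and $O(L\ell)$ of the second. Hence
$m=O(L\ell^2)$, and in particular $m\le a^{-2}$. By (F2), the Hessian is at least
$-1/4$ on these entries and at least $L^{-2}$ on the others, and it does not mix the
two sets. Thus $\nabla^2F(Z)+2\Pi'\Pi\succeq a^2I$.

Write points of $\cA$ as $Z+y$, identifying $y$ isometrically with a vector in
$\R^d$. For $x\in\R^m$, put
\[
 J_x(y)=J(Z+y)+\|\Pi y-x\|^2,\qquad \pi_Z(x,y)=(N/2\pi)^{m/2}e^{-NJ_x(y)/2}.
\]
Then $\int\pi_Z\,dx=e^{-NJ(Z+y)/2}$ and $\iint\pi_Z=\cI$. We extend $J_x$
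holomorphically to complex $x$ and small complex $y$.

The Hessian $H(y)$ of $J_x$ does not depend on $x$, and $H_0:=H(0)\succeq a^2I$. On
the complex ball $\mathcal B=\{\|y\|\le a^3\}$, (F3) gives
$\|H(y)-H_0\|_\op=O(a^3)\le a^2/2$. Consequently
\[
 \Phi_x(y)=y-H_0^{-1}\nabla J_x(y)=\Phi_0(y)+2H_0^{-1}\Pi'x
\]
is $1/2$-Lipschitz on $\mathcal B$, and
\begin{equation}\label{eq.hess}
 H_0/2\preceq H(y)\preceq3H_0/2\qquad\text{for real }y\in\mathcal B .
\end{equation}

Remove $Z$ from $\cC$ unless $\|\Phi_0(0)\|\le a^4$. The remaining centers still
cover $\cA_\eps$. To see this, suppose that $Z+y_1\in\cA_\eps$ with $\|y_1\|\le\rho$,
and let $y_0$ minimize $J_0$ over the real points of $\mathcal B$. By
(\ref{eq.hess}) and $J_0\ge J_*$,
\[
 \frac{a^2}4\|y_1-y_0\|^2\le J_0(y_1)-J_0(y_0)\le\eps+\rho^2 .
\]
So $\|y_0\|\le4\rho/a=a^7$. The point $y_0$ is interior, hence fixed by $\Phi_0$, and
$\|\Phi_0(0)\|\le\frac32\|y_0\|\le a^4$.

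For a remaining center and complex $x$ with $\|x\|_\infty<a^7$, we have
$\|x\|\le a^6$ and $\|\Phi_x(0)\|\le3a^4$. So $\Phi_x$ maps $\mathcal B$ into itself.
Its fixed point $y(x)$ is a uniform limit of holomorphic iterates, and is therefore
holomorphic. It is real for real $x$. Define
\[
 \chi(x)=\frac N2J_x(y(x))+\frac12\tr\log\{H_0^{-1}H(y(x))\}.
\]
The first term has gradient $N\{x-\Pi y(x)\}$, of norm at most $2Na^3$. The second has
modulus at most $d/2$. Hence $|\chi(a^8\xi)-\chi(0)|\le n$ for complex $\xi$ with
$\|\xi\|_\infty\le4$.

By Cauchy's estimate, the homogeneous Taylor term of degree $j\ge1$ of
$\chi(a^8\xi)$ is bounded by $n(\|\xi\|_\infty/4)^j$. Let $Q$ be the sum of these
terms for $1\le j\le D_0$. It satisfies the conditions of Lemma \ref{lem.poly}, and
it is within $1$ of $\chi(a^8\xi)-\chi(0)$ on $[-1,1]^m$. Its coefficients are
obtained by iterating $\Phi_x$ on power series truncated at degree $D_0$, which have
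$(\log n)^{O(m)}$ terms. Since $a^8=4\rho$, Lemma \ref{lem.poly} supplies a density
$\psi_Z$ on $[-2\rho,2\rho]^m$ with
\begin{equation}\label{eq.psi}
 \psi_Z(x)\ge e^{-O(m+1)}\,e^{-\chi(x)}/\Gamma,\qquad
 \Gamma=\int_{[-4\rho,4\rho]^m}e^{-\chi}.
\end{equation}
If $m=0$, the variable $x$ is simply absent.

\subsection{The Conditional Laplace Approximation}

Fix $x\in[-4\rho,4\rho]^m$, and write $z=y-y(x)$ and $H=H(y(x))$. Let $\cN_x$ be the
normal density with mean $y(x)$ and covariance $2H^{-1}/N$. Put
$\kappa=(N/2\pi)^{m/2}(4\pi/N)^{d/2}|H_0|^{-1/2}$. Only $F$ contributes to the third
derivative of $J_x$. By (F3),
\begin{equation}\label{eq.lap}
 \pi_Z(x,y)=e^{O(1)}\,\kappa\,e^{-\chi(x)}\,\cN_x(y)
 \qquad\text{if }\|z\|\le n^{-1/3}.
\end{equation}
Under $\cN_x$, ${\rm E}\|z\|^2\le4d/(Na^2)=o(n^{-2/3})$, so this region has
probability at least $1/2$. Integrating (\ref{eq.lap}) over it and over $x$ shows that
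\begin{equation}\label{eq.gamma}
 \kappa\,\Gamma=O(\cI).
\end{equation}

For real $y\in\mathcal B$, (\ref{eq.hess}) gives $J_x(y)\ge J_x(y(x))+z'Hz/6$, and
$z'Hz\ge a^2\|z\|^2/2$. Using half of this quadratic term for a uniform bound and
integrating the other half, we obtain
\begin{equation}\label{eq.tail}
 \int_{y\in\mathcal B,\ \|z\|>n^{-1/3}}\pi_Z(x,y)\,dy
 \le6^{d/2}e^{-a^2n^{1/3}/48}\,\kappa\,e^{-\chi(x)} .
\end{equation}

\subsection{The Estimator}

Draw $Z$ uniformly from $\cC$, then $x$ from $\psi_Z$, and then $y$ from $\cN_x$. If
$\|y-y(x)\|\le n^{-1/3}$ and $Z$ is the first center in the list within distance
$\rho$ of $Z+y$, put
\[
 w=|\cC|\,\frac{\pi_Z(x,y)}{\psi_Z(x)\,\cN_x(y)} .
\]
Otherwise put $w=0$. By (\ref{eq.psi})--(\ref{eq.gamma}), $0\le w\le M\cI$ with
$M=\exp\{O(L\ell^8)\}$.

Each point of $\cA$ is assigned to at most one center, so ${\rm E}w\le\cI$. The
deficit has three sources.
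\begin{enumerate}
\item Points with no center lie outside $\cA_\eps$. By (\ref{eq.conc}), they
contribute at most $e^{-\sqrt n}\,\cI$.
\item If $\|y\|\le\rho$ and $x\notin[-2\rho,2\rho]^m$, then $\|x-\Pi y\|>\rho$. Under
$\pi_Z$, the vector $x-\Pi y$ is ${\rm N}(0,I/N)$ given $y$. By Chernoff's bound, this
contributes at most $2^{m/2}e^{-N\rho^2/4}\,\cI$ per center.
\item The remaining pairs with $\|y-y(x)\|>n^{-1/3}$ contribute
$O(6^{d/2}e^{-a^2n^{1/3}/48}\,\cI)$ per center, by (\ref{eq.gamma}) and
(\ref{eq.tail}).
\end{enumerate}
We have $d\le n^{1/4}$, while $m$, $\log|\cC|$, $1/a$ and $1/\rho$ are all
$(\log n)^{O(1)}$. Hence
\[
 (1-e^{-n^{1/4}})\,\cI\le{\rm E}w\le\cI,\qquad {\rm Var}(w)\le M\cI^2 .
\]
By Chebyshev's inequality, the mean of $\lceil4Mn^{2b+1}\rceil$ independent copies of
$w$ lies in $(1\pm n^{-b})\,\cI$ with probability at least $1-1/n$. Multiplying it by
$c_W\Lambda^{-N/2}$ gives the required estimate. Each draw takes a polynomial number
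of operations times $(\log n)^{O(m)}=\exp\{O(L\ell^3)\}$.

\subsection{Finite Precision}

A working precision of polynomially many bits suffices. The dimension $d$ is the rank
of a rational matrix and is found exactly. The logarithms of the nonzero eigenvalues
of $\hat S$, $\tilde X'\tilde X$ and the covariance of $\Delta(B)$ are polynomially
bounded. Both fixed-point iterations converge geometrically, and by Cauchy's estimate
so do the Taylor coefficients of the iterates of $\Phi_x$. A numerical singular value
decomposition is exponentially close to an exact one for an exponentially close
matrix. Each round in Appendix C.3 gains an inverse polynomial amount, so such errors
affect only the constants in the count. The recurrences in Appendix D are linear and
have polynomial depth, so they lose polynomially many bits. Finally, the sampled
variables have densities at most exponential in a polynomial of the input length.
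Rounding them therefore changes the tests that define $w$ with exponentially small
probability. This completes the proof of Proposition \ref{prop.upper}. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Barber, R. F., Drton, M. and Tan, K. M. (2015). Laplace approximation in
high-dimensional Bayesian regression. arXiv:1503.08337.

Ben-Sasson, E. and Sudan, M. (2008). Short PCPs with polylog query complexity.
\emph{SIAM Journal on Computing} 38, 551--607.

Bilodeau, B., Tang, Y. and Stringer, A. (2022). On the tightness of the Laplace
approximation for statistical inference. arXiv:2210.09442.

Dinur, I. (2007). The PCP theorem by gap amplification. \emph{Journal of the ACM}
54(3), article 12.

Drton, M. (2006). Computing all roots of the likelihood equations of seemingly
unrelated regressions. \emph{Journal of Symbolic Computation} 41, 245--254.

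Drton, M. and Richardson, T. S. (2004). Multimodality of the likelihood in the
bivariate seemingly unrelated regressions model. \emph{Biometrika} 91, 383--392.

Flutre, T., Wen, X., Pritchard, J. and Stephens, M. (2013). A statistical framework
for joint eQTL analysis in multiple tissues. \emph{PLoS Genetics} 9, e1003486.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications.
\emph{Combinatorica} 19, 175--220.

Gillis, N. and Glineur, F. (2011). Low-rank matrix approximation with weights or
missing data is NP-hard. \emph{SIAM Journal on Matrix Analysis and Applications} 32,
1149--1165.

Hayakawa, J. and Takemura, A. (2014). Estimation of exponential-polynomial
distribution by holonomic gradient descent. arXiv:1403.7852.

Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly
exponential complexity? \emph{Journal of Computer and System Sciences} 63, 512--530.

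Karp, R. M. (1972). Reducibility among combinatorial problems. In \emph{Complexity of
Computer Computations}, 85--103. Plenum.

Karp, R. M., Luby, M. and Madras, N. (1989). Monte-Carlo approximation algorithms for
enumeration problems. \emph{Journal of Algorithms} 10, 429--448.

Katsevich, A. and Katsevich, A. (2026). High-dimensional Laplace asymptotics up to
the concentration threshold. arXiv:2602.23151.

Koehler, F., Lee, H. and Risteski, A. (2022). Sampling approximately low-rank Ising
models: MCMC meets variational methods. arXiv:2202.08907.

Nakayama, H., Nishiyama, K., Noro, M., Ohara, K., Sei, T., Takayama, N. and Takemura,
A. (2011). Holonomic gradient descent and its application to the Fisher--Bingham
integral. \emph{Advances in Applied Mathematics} 47, 639--658.

Rockafellar, R. T. (1976). Monotone operators and the proximal point algorithm.
\emph{SIAM Journal on Control and Optimization} 14, 877--898.

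Tierney, L. and Kadane, J. B. (1986). Accurate approximations for posterior moments
and marginal densities. \emph{Journal of the American Statistical Association} 81,
82--86.

Wakefield, J. (2009). Bayes factors for genome-wide association studies: comparison
with P-values. \emph{Genetic Epidemiology} 33, 79--86.

Wen, X. (2014). Bayesian model selection in complex linear systems, as illustrated in
genetic association studies. \emph{Biometrics} 70, 73--83. arXiv:1309.0837.

Wen, X. and Stephens, M. (2014). Bayesian methods for genetic association analysis
with heterogeneous subgroups: from meta-analyses to gene--environment interactions.
\emph{Annals of Applied Statistics} 8, 176--203.

\endgroup
\end{document}
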